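\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Bin}{\mathrm{Bin}}
\newcommand{\Poi}{\mathrm{Poi}}
\newcommand{\lest}{\le_{\mathrm{st}}}

\begin{document}

\title{A Sharp Buffer-Doubling Bound for the Representative Sensor
of a Cognitive Radio IoT Network Without Overload}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Sardar, Roy, Mondal and Das analyze a Cognitive Radio Internet-of-Things
(CR-IoT) network by replacing $n$ randomly polled nodes, each with Poisson
traffic and a buffer of size $K$, by one representative sensor. This sensor
receives all the traffic and also has a buffer of size $K$. We ask what its
packet drop probability guarantees about the actual nodes. The two systems are
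not equivalent, and the error can have either sign. We prove that, at any load
up to one, nodes with buffers of size $2K$ never have a larger drop probability
than the representative sensor with a buffer of size $K$. This holds for all
$n$ and $K$, whenever the usable slots form a renewal process with finite mean
gap. In this class, $2K$ cannot be replaced by $2K-1$ for any $K$, and the
bound can fail at every load above one. The proof rests on an exact identity
that expresses a node's backlog through the backlog of the representative
sensor. For exponential ON/OFF primary traffic and load below one, we also find
the sharp bounds $1/n$ and $2-1/n$ on the ratio of the large-buffer decay
rates. In that setting, the representative sensor overestimates the drop
probability for all large buffers whenever the primary network is active at
least one third of the time, regardless of the sensing errors.
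\end{abstract}

\section{Introduction}
In an opportunistic CR-IoT network, an Access Point (AP) collects packets from
its nodes while the Primary Network Provider (PNP) is silent. Some of the
silent slots are lost to false alarms, some are spent on wireless charging, and
some are left idle to protect the PNP. The nodes have little memory, so the
packet drop probability is a main design constraint.

A Markov chain that tracks all $n$ buffers has at least $(K+1)^n$ states.
Sardar et al.~\cite{sardar} avoid it by introducing a \emph{representative
sensor}, which has the combined arrival rate of the $n$ nodes and the buffer of
one node. They treat it as equivalent to the cluster, and use it to decide which
operating points are sustainable.

This reduction changes two things at once. An actual node receives a random
subset of the usable slots, which makes its service irregular. It also receives
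only a fraction $1/n$ of the traffic, so it fills more slowly while the PNP is
active. The first effect can make the representative sensor optimistic, and the
second can make it pessimistic. We therefore ask: \emph{if the representative
sensor meets a drop target with buffer $K$, how much buffer do the actual nodes
need?} We show that $2K$ is enough at any load up to one.

\subsection{Our Contributions}
We assume Poisson traffic, uniformly random polling, and usable slots that form
a renewal process with finite mean gap. This includes the channel
of~\cite{sardar}.

1. We give the exact drop probability of the actual nodes at every load. At
load below one, a node's infinite-buffer backlog is a binomial interpolation
between that of the representative sensor and a geometric variable
(Theorem~\ref{thm:exact}).

2. We prove the buffer-doubling bound for all $n$, all $K$ and all loads up to
one (Theorem~\ref{thm:double}). Within the renewal class, both the size $2K$
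and the range of loads are optimal (Proposition~\ref{prop:tight}).

3. For exponential ON/OFF activity and load below one, we prove sharp bounds on
the ratio of the large-buffer decay rates for each $n$
(Theorem~\ref{thm:rate}).

4. In the same setting, we characterize the channels for which the actual nodes
have the better decay rate at every load below one. The condition does not
involve the sensing errors, the idleness probability or the charging probability
(Theorem~\ref{thm:third}).

\subsection{Literature Survey}
Reduced queuing models are common in cognitive radio. Tadayon and
A\"issa~\cite{tadayon} merge the primary queues and decouple one secondary
user. Azarfar et al.~\cite{azarfar} replace an exponentially large chain by
tagged-node approximations. Both works test their reductions by simulation.

Kleinrock and Levy~\cite{kleinrock} obtain mean delays in random polling
systems with infinite buffers. A randomly polled node waits a geometric number
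of rounds for each service, as in the feedback queue of
Tak\'acs~\cite{takacs}. Adve and Nelson~\cite{adve} compare mean response times
under two feedback rules, and find a reversal when the coefficient of variation
crosses one. The threshold in Theorem~\ref{thm:third} has the same form.

The closest comparison theorems for loss are those of Miyazawa and
Shanthikumar~\cite{miyazawa}, who order the loss probabilities of finite queues
whose arrival or service characteristics are convexly ordered. Fond and
Ross~\cite{fond} prove monotonicity in the modulation speed for a system
without waiting room. These results keep the buffer size fixed. In our problem,
neither inequality holds in general at equal buffer sizes. We are not aware of
an earlier comparison that restores the order by enlarging the buffer by a
universal factor.

Several tools below are classical. We use the queue with exceptional first
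service~\cite{welch}, and the proportionality between finite-buffer and
infinite-buffer distributions~\cite{keilson}. We also use compound geometric
representations and Lundberg's martingale bound~\cite{asmussen}.
Lemma~\ref{lem:path} is a standard type of coupling argument;
compare~\cite{wasserman}. The main new step is the splitting in
Lemma~\ref{lem:split}. It turns exponential bounds into an exact comparison at
every buffer size, even for heavy-tailed gaps.

\section{System Model}

\subsection{System Description}
Time is divided into slots of length $d$. The PNP alternates between ON and OFF
periods. At the start of a slot, the AP senses the channel, with false-alarm
probability $P_F$. If it finds the channel free, it idles with probability
$\theta$. Otherwise it charges the nodes with probability $\xi$, and collects
data with probability $1-\xi$. These choices are independent from slot to slot,
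and $P_F,\theta,\xi<1$. A slot is \emph{usable} if the AP chooses to collect
data and the PNP is OFF throughout the slot. A missed detection never creates a
usable slot.

In each usable slot, the AP selects one of its $n$ nodes independently and
uniformly. If that node held a packet at the start of the slot, one packet
leaves at the end of the slot. A node holds at most $K$ packets, including the
one being sent. The description in~\cite{sardar} does not say whether the
uniform choice skips empty nodes. We take the choice over all nodes, and treat
the other reading after Lemma~\ref{lem:path}.

\subsection{Traffic Description}
Packets arrive at the nodes as independent Poisson processes of rate $\lambda$,
independently of the channel. Our standing assumption is that the gaps between
successive usable slots are independent copies of a variable
$G\in\{1,2,\dots\}$ with finite mean $m$. Put
\[
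g(s)=\E s^G,\qquad c^2=\mathrm{Var}(G)/m^2,\qquad
\Lambda=n\lambda d,\qquad \rho=\Lambda m,\qquad p=1/n .
\]
We call $\rho>0$ the \emph{load}. The value $c^2=\infty$ is allowed.

The \emph{exponential model} is the channel of~\cite{sardar}. Its ON and OFF
periods are exponential with rates $\mu_{\rm on},\mu_{\rm off}>0$. For this
model, define
\[
\beta=\frac{\mu_{\rm off}}{\mu_{\rm on}+\mu_{\rm off}},\qquad
\omega=\frac{\beta}{1-\beta},\qquad
r=e^{-(\mu_{\rm on}+\mu_{\rm off})d},
\]
\[
\sigma=(1-\beta)(1-P_F)(1-\theta)(1-\xi)e^{-\mu_{\rm off}d}.
\]
Thus $\beta$ is the activity factor of the PNP.

\begin{lemma}\label{lem:channel}
The exponential model satisfies the standing assumption, with
\begin{equation}\label{eq:channel}
\frac{g(s)}{1-g(s)}=\sigma\Big(\frac{s}{1-s}+\frac{\omega s}{1-rs}\Big),
\qquad m=\frac1\sigma,\qquad
c^2=1+\sigma\Big(\frac{2\omega}{1-r}-1\Big).
\end{equation}
\end{lemma}

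\begin{proof}
The PNP is OFF at the end of a usable slot. By memorylessness, the channel
regenerates there. The PNP is OFF at the start of the $k$th following slot with
probability $1-\beta+\beta r^{k-1}$. That slot is therefore usable with
probability $\sigma(1+\omega r^{k-1})$. The generating function of these
probabilities over $k\ge1$ is $g/(1-g)$, which gives the first identity. For the
other two, set $s=e^{-x}$ and compare with the expansion
$g/(1-g)=1/(mx)+(c^2-1)/2+o(1)$ as $x\downarrow0$.
\end{proof}

Two limits will be useful. If $P_F,\theta,\xi,\mu_{\rm off}\to0$ with
$\mu_{\rm on}$ fixed, then $(m,c^2)\to(1,0)$. If
$\mu_{\rm on}=\mu_{\rm off}\to0$ with the other parameters fixed, then
$c^2\to\infty$.

\subsection{Representative Sensor}
Fix $\Lambda$ and the law of $G$. Let $L_n(K)$ be the long-run fraction of
packets dropped when the traffic is divided among $n$ nodes with buffers of
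size $K$. The representative sensor of~\cite{sardar} is exactly the case $n=1$,
so its drop probability is $L_1(K)$. All comparisons between different values
of $n$ keep $\Lambda$ fixed.

We write $X\lest X'$ if $\PP(X\ge x)\le\PP(X'\ge x)$ for all $x$. This order is
preserved by independent sums and by mixtures with common weights. Binomial
variables with random sizes are conditionally independent given those sizes.

\section{DTMC Analysis}
We solve the Discrete Time Markov Chain (DTMC) obtained by observing one node
just after its departures. Define
\[
b_y=\PP(\Poi(\Lambda G)>y),\qquad
C(x)=g(e^{-\Lambda(1-x)}),\qquad
b(x)=\sum_{y\ge0}b_yx^y=\frac{1-C(x)}{1-x}.
\]
Then $\sum_yb_y=\rho$. Let $A,Y_0,Y_1,\dots$ be independent, with
$A\sim\Poi(\Lambda)$ and $\PP(Y_i=y)=b_y/\rho$. Put
\[
T_k=A+Y_0+\dots+Y_k .
\]
None of these variables depends on $n$. The second factorial moment of
$\Poi(\Lambda G)$ gives
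\begin{equation}\label{eq:meanY}
\E Y_0=\frac{\Lambda^2\E G^2}{2\rho}=\frac{\rho(1+c^2)}2 .
\end{equation}

\begin{theorem}\label{thm:exact}
For all $\rho>0$ and $n,K\ge1$,
\begin{equation}\label{eq:loss}
\frac1{1-L_n(K)}=\rho+\frac1{W_n(K)},\qquad
W_n(K)=\sum_{k\ge0}\rho^k\,\PP\big(\Bin(T_k,p)+\Bin(k,1-p)<K\big).
\end{equation}
Suppose that $\rho<1$. Let $M$ be independent of $A,Y_0,Y_1,\dots$, with
$\PP(M=k)=(1-\rho)\rho^k$ for $k\ge0$. Set
\begin{equation}\label{eq:interp}
Q_1=T_M,\qquad Q_n=\Bin(Q_1,1/n)+\Bin(M,1-1/n).
\end{equation}
Then $Q_n$ has the long-run distribution of the backlog of a node with an
infinite buffer, and
\begin{equation}\label{eq:tail}
L_n(K)=\frac{(1-\rho)\PP(Q_n\ge K)}{1-\rho\,\PP(Q_n\ge K)} .
\end{equation}
\end{theorem}

\begin{proof}
\emph{State transitions.} Put
\begin{equation}\label{eq:uv}
u=1-p+pz,\qquad v=p+(1-p)z,\qquad \alpha(z)=e^{-p\Lambda(1-z)}=\E u^A .
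\end{equation}
A \emph{cycle} runs from the end of one usable slot assigned to the node to the
end of the next such slot. It consists of a geometric number of gaps. The
number $N$ of arrivals to the node in a cycle thus has mean $\rho$ and
generating function
\[
B(z)=\frac{pC(u)}{1-(1-p)C(u)} .
\]
If a departure leaves $i\ge1$ packets, the next leaves $\min(i+N,K)-1$. If it
leaves none, the next leaves $\min(N_0,K)-1$, where $N_0\ge1$ counts all
arrivals between the two departures.

Let $B_0$ be the generating function of $N_0$. Let $\eta$ be the probability
that a cycle has no arrival before its last slot. Outside this event, an
initially empty node sends a packet at the end of the cycle. On this event, it
needs exactly one more cycle if the last slot has an arrival, and it starts
afresh otherwise. Hence
\[
B_0=(B-\eta\alpha)+\eta(\alpha-\alpha(0))B+\eta\alpha(0)B_0 .
\]
With $\kappa=\eta/(1-\eta\alpha(0))$, this reads $B-B_0=\kappa\alpha(1-B)$.
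Differentiating at $z=1$ gives $\E N_0=\rho+\kappa\rho$.

\emph{Steady state.} The chain is irreducible on $\{0,\dots,K-1\}$. For
$j\le K-2$, its balance equations are
\[
\pi_j=\pi_0\PP(N_0=j+1)+\sum_{i=1}^{j+1}\pi_i\PP(N=j+1-i).
\]
They do not involve $K$, and they determine the ratios $\pi_j/\pi_0$
recursively. Taking generating functions shows that these ratios are the first
$K$ coefficients of
\[
\frac{B(z)-B_0(z)}{B(z)-z}=\kappa\rho\,w(z),\qquad
w(z)=\sum_{j\ge0}w_jz^j:=\frac{\alpha(z)(1-B(z))}{\rho(B(z)-z)} .
\]
Since $u+v=1+z$, we have $vC(u)-z=(1-u)(1-vb(u))$. Substituting for $B$ gives,
near $z=0$,
\begin{equation}\label{eq:w}
w(z)=\frac{\alpha(z)b(u)}{\rho(1-vb(u))}
=\sum_{k\ge0}\rho^k\,\E[u^{T_k}]\,v^k .
\end{equation}
The expansion is valid because $vb(u)=1-C(1-p)<1$ at $z=0$. It shows that
$\sum_{j<K}w_j=W_n(K)$. Also $\kappa\rho w_0=1$ and $\pi_0=w_0/W_n(K)$. The mean
number of arrivals per departure is therefore
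$\rho+\pi_0\kappa\rho=\rho+1/W_n(K)$. This number equals $1/(1-L_n(K))$, which
proves \eqref{eq:loss}.

If $\rho<1$, then \eqref{eq:w} says that $(1-\rho)w(z)=\E z^{Q_n}$. So $Q_n$
has the stationary law at departures when $K=\infty$. By level crossing, this
is also the law seen by arrivals, and Poisson arrivals see time averages.
Finally, $W_n(K)=\PP(Q_n<K)/(1-\rho)$ gives \eqref{eq:tail}.
\end{proof}

The variable $M$ has the law of an $M/M/1$ queue length. Thus
\eqref{eq:interp} places each node between the representative sensor and an
$M/M/1$ queue. The two terms in \eqref{eq:interp} are dependent, because
$Q_1=T_M$.

\section{Performance Analysis of the System}

\subsection{Packet Drop Probability}
\begin{theorem}\label{thm:double}
Under the standing assumption, if $\rho\le1$, then for all $n\ge2$ and
$K\ge1$,
\[
L_n(2K)\le L_1(K).
\]
If $\rho<1$, then moreover $Q_n\lest 2Q_1+1$.
\end{theorem}

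The proof splits the weights $b_y$ into two parts. The first part has a light
tail and is controlled by exponential bounds. The second contains only values
$y\ge3$, which are large enough to absorb the constants lost in those bounds.
The next lemma supplies the split. It is proved in the Appendix.

\begin{lemma}\label{lem:split}
Let $\rho<1$ and $0<p\le1/2$. There are $\zeta>1$ and weights
$0\le a_y\le b_y$, with $a_y=b_y$ for $y\le2$, such that the following hold for
$u=1-p+p\zeta$ and $v=p+(1-p)\zeta$:
\begin{align}
&v\sum_{y\ge0}a_yu^y=1,\label{eq:root}\\
&\Phi_K(a):=\sum_{y<K}a_y\zeta^{2y}+v\zeta^{2K}\sum_{y\ge K}a_y\ \ge\ 1
\qquad\text{for all }K\ge1.\label{eq:Phi}
\end{align}
\end{lemma}

\begin{proof}[Proof of Theorem~\ref{thm:double}]
By \eqref{eq:loss} and \eqref{eq:w}, the drop probabilities are continuous in
$\Lambda$. We may thus assume that $\rho<1$. Take $a_y,\zeta,u,v$ from
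Lemma~\ref{lem:split}, and put $\bar a=\sum_ya_y\in(0,1)$. Note that
$u,v\le\zeta$.

\emph{Step 1: blocks.} Generate $M,Y_1,\dots,Y_M$ by independent trials. A
trial is \emph{ordinary} with value $y$ with probability $a_y$. It is
\emph{exceptional} with value $y$ with probability $b_y-a_y$. With the
remaining probability $1-\rho$, it ends the sequence. Label $Y_0$ in the same
way, using the probabilities $a_y/\rho$ and $(b_y-a_y)/\rho$. Attach the marks
\[
Z_0=\Bin(Y_0,p),\qquad Z_i=\Bin(Y_i,p)+\Bin(1,1-p)\quad(i\ge1).
\]
Then $Q_1=A+\sum_{i=0}^MY_i$, and $Q_n$ has the law of
$\Bin(A,p)+\sum_{i=0}^MZ_i$.

Cut the sequence just before each exceptional trial with index $i\ge1$. Each
block consists of a \emph{head}, which is $Y_0$ or an exceptional trial,
followed by a possibly empty \emph{run} of ordinary trials. Given the number of
blocks, all heads and runs are independent. A run has length $k$ with
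probability $(1-\bar a)\bar a^k$, and its values are independent with law
$a_y/\bar a$.

\emph{Step 2: one run.} Let $S$ and $S'$ be the sums of the values and of the
marks in a run. Consider the process that equals $\zeta$ raised to the
accumulated mark while the run continues, and equals zero once it has ended. By
\eqref{eq:root}, this is a nonnegative martingale of mean one. The maximal
inequality gives
\begin{equation}\label{eq:upper}
\PP(S'\ge j)\le\zeta^{-j}\qquad\text{for every integer }j.
\end{equation}
For $K\ge1$, put $\tau_K=\PP(S\ge K)$. Conditioning on the first trial gives
\[
(1-a_0)\tau_K=\sum_{1\le y<K}a_y\tau_{K-y}+\sum_{y\ge K}a_y .
\]
If $v\zeta^{2j}\tau_j\ge1$ for $1\le j<K$, then
$(1-a_0)v\zeta^{2K}\tau_K\ge\Phi_K(a)-a_0\ge1-a_0$. By induction,
\begin{equation}\label{eq:lower}
\tau_K\ge\zeta^{-2K}/v\qquad(K\ge1).
\end{equation}

\emph{Step 3: one block.} Let $V$ and $V'$ be the sums of the values and of the
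marks in a block. Suppose first that its head is exceptional, and condition on
the value $y\ge3$ of the head. The mark $Z$ of the head satisfies
$\E\zeta^Z\le vu^y\le\zeta^{y+1}$. For $K\ge1$, \eqref{eq:upper} and
\eqref{eq:lower} give
\[
\PP(V'\ge2y+2K-1)\le\zeta^{2-y-2K}\le\zeta^{-2K}/v\le\PP(V\ge y+K).
\]
Since $V\ge y$, this proves that $V'\lest2V$.

Only the first block can have an ordinary head. Conditionally on this case,
$\E\zeta^{Z_0}=1/(\bar av)$ by \eqref{eq:root}. Also, $V$ has the law of $S$
given that the run is nonempty. Hence, for $K\ge1$,
\[
\PP(V'\ge2K)\le\frac{\zeta^{-2K}}{\bar av}\le\frac{\tau_K}{\bar a}
=\PP(V\ge K).
\]
So $V'\lest2V+1$ in this case.

\emph{Step 4: summation.} Condition on the number of blocks and on the label of
$Y_0$. Add the comparisons of Step~3, together with $\Bin(A,p)\le2A$. The extra
term $1$ occurs at most once, so $Q_n\lest2Q_1+1$. In particular,
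$\PP(Q_n\ge2K)\le\PP(Q_1\ge K)$. The right side of \eqref{eq:tail} increases
with the tail probability, and the theorem follows.
\end{proof}

For a design with buffers of size $K\ge2$ and load at most one, the theorem
gives a simple rule. Evaluate the representative sensor with buffer
$\lfloor K/2\rfloor$. If it meets the drop target, then so does the actual
network, because $L_n$ is nonincreasing in the buffer size by \eqref{eq:loss}.

There is also an elementary bound in the other direction.

\begin{lemma}\label{lem:path}
At every load, $L_1(nK)\le L_n(K)$.
\end{lemma}

\begin{proof}
Consider two initially empty systems with the same arrivals and usable slots.
System I sends a packet in every usable slot at whose start it is nonempty. It
drops a packet only when it holds at least $H$ packets. System II obeys the same
slot timing, may waste usable slots, and never holds more than $H$ packets.

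We claim that I has always dropped no more packets, and sent no fewer, than II.
Argue by induction over events. Suppose that I drops an arrival when the drop
counts are equal. Then II holds at least as many packets as I, so II drops it
too. Suppose that II sends in a slot in which I does not. At the start of that
slot I was empty and II was not, so I had sent strictly more packets. Both
inequalities are therefore preserved. Now take $H=nK$, with the single queue as
I and the network as II.
\end{proof}

If the AP skips empty nodes, the same argument applies with $H=K$, the network
as I, and the representative sensor as II. Under that reading of~\cite{sardar},
the network drops a fraction at most $L_1(K)$ even without larger buffers. The
design rule above is thus valid under both readings.

\subsection{Average Waiting Time}
The identity \eqref{eq:interp} also gives the error in the mean delay. Mean
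formulas of this kind are classical for random polling~\cite{kleinrock}. We
record this one because the error always has the same sign.

\begin{corollary}\label{cor:delay}
Let $\rho<1$ and $c^2<\infty$, and let the buffers be infinite. The mean time
$D_n$ from the arrival of a packet to its departure satisfies
\[
D_1=d+\frac{md(1+c^2)}{2(1-\rho)},\qquad
D_n=D_1+\frac{(n-1)md}{1-\rho}.
\]
\end{corollary}

\begin{proof}
By \eqref{eq:interp}, $\E Q_1=\Lambda+\E Y_0/(1-\rho)$ and
$\E Q_n=p\,\E Q_1+(1-p)\rho/(1-\rho)$. Use \eqref{eq:meanY} and Little's law
with arrival rate $p\Lambda/d$.
\end{proof}

\subsection{Decay Rate for Large Buffers}
For a fixed number of nodes and large buffers, the factor $2$ improves to
$2-1/n$.

\begin{theorem}\label{thm:rate}
In the exponential model with $\rho<1$, the limit
$\gamma_n=-\lim_{K\to\infty}K^{-1}\ln L_n(K)$ exists and is positive for every
$n\ge1$. For $n\ge2$,
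\begin{equation}\label{eq:range}
\frac1n\le\frac{\gamma_1}{\gamma_n}\le2-\frac1n .
\end{equation}
If the law of $G$ is fixed and $\Lambda$ varies, then
\begin{equation}\label{eq:heavy}
\lim_{\rho\uparrow1}\frac{\gamma_1}{\gamma_n}
=\frac1n+\Big(1-\frac1n\Big)\frac2{1+c^2}.
\end{equation}
For each $n\ge2$, neither constant in \eqref{eq:range} can be improved.
\end{theorem}

\begin{proof}
By \eqref{eq:channel}, $g$ is rational. The expression for $g/(1-g)$ runs from
$-\infty$ to $+\infty$ on $(1,1/r)$. It takes the value $-1$ there, so $g$ has a
pole in this interval. Since $g$ is a rational probability generating function,
its radius of convergence lies in $(1,1/r)$, and $g$ diverges at that radius.

With $u,v$ as in \eqref{eq:uv}, the function $vb(u)=\rho\,\E z^{Z_1}$ has
positive coefficients. It equals $\rho$ at $z=1$ and diverges at its radius of
convergence. So $1-vb(u)$ has a simple zero $\zeta_n>1$, and no other zero in
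$|z|\le\zeta_n$. By \eqref{eq:w} and \eqref{eq:tail}, $L_n(K)$ is asymptotic to a
positive multiple of $\zeta_n^{-K}$. Thus $\gamma_n=\ln\zeta_n$.
Lemma~\ref{lem:path} now gives the left inequality in \eqref{eq:range}.

For the right inequality, put $\zeta=\zeta_n$, $\nu=2-p$ and $x=\zeta^\nu$. Take
$u,v,t,q_y,\Delta_y$ for this $\zeta$ from part A of the Appendix. Since
$vb(u)=1$, \eqref{eq:qroot} gives $\sum_y\Delta_yu^y=0$. By \eqref{eq:cross},
every negative $\Delta_y$ precedes every nonnegative one. Since $(x/u)^y$ is
increasing, it follows that $\sum_y\Delta_yx^y\ge0$, where the sum may be
$+\infty$. Hence
\[
b(x)\ge\sum_yq_yx^y=\frac{e^{t(x-1)}-1}{x-1}.
\]
Since $\nu\ge3/2$, we have $\nu^{k-1}\ge(k+1)/2$ for all $k\ge1$. Together with
Jensen's inequality in \eqref{eq:t}, this gives
\[
\frac1t\le\frac{\zeta+v}2=1+\frac\nu2\sum_{k\ge1}\frac{\gamma_n^k}{k!}
\le1+\sum_{k\ge1}\frac{(\nu\gamma_n)^k}{(k+1)!}=\frac{x-1}{\ln x}.
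\]
Therefore $b(x)\ge1=b(\zeta_1)$, and so $\gamma_1\le\nu\gamma_n$.

Finally, $\rho\,\E e^{\gamma_nZ_1}=1$. Jensen's inequality shows that
$\gamma_n\to0$ as $\rho\uparrow1$. The variable $Z_1$ has an exponential moment
bounded uniformly for $\rho\le1$. Hence
$\ln(1/\rho)=\gamma_n\E Z_1+O(\gamma_n^2)$. Now
$\E Z_1=1-p+p\,\E Y_0$, and \eqref{eq:meanY} gives \eqref{eq:heavy}. Sharpness
follows because $c^2$ can be arbitrarily small or arbitrarily large.
\end{proof}

\subsection{Effect of the PNP's Activity}
\begin{theorem}\label{thm:third}
In the exponential model, fix the channel parameters and $n\ge2$. Then
$\gamma_n>\gamma_1$ for every $\rho\in(0,1)$ if and only if
\begin{equation}\label{eq:third}
\beta\ge\frac{1-r}{3-r}.
\end{equation}
In particular, if $\beta\ge1/3$ and $\rho<1$, then $L_n(K)/L_1(K)\to0$ as
$K\to\infty$. If \eqref{eq:third} fails, then $L_n(K)/L_1(K)\to\infty$ for every
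$\rho<1$ sufficiently close to one.
\end{theorem}

\begin{proof}
Condition \eqref{eq:third} is equivalent to $2\omega\ge1-r$, and hence to
$c^2\ge1$. If it fails, \eqref{eq:heavy} gives $\gamma_1>\gamma_n$ for $\rho$
near one.

Suppose that it holds. Put $x_n=\Lambda(\zeta_n-1)/n$. The point $e^{x_n}$ lies
inside the disc of convergence of $g$, so $0<x_n<\ln(1/r)$. At $z=\zeta_n$, the
equation $vb(u)=1$ says that $g(e^{x_n})=\zeta_n/v$. Thus
$g/(g-1)=\Lambda\zeta_n/x_n$ at $e^{x_n}$. By \eqref{eq:channel},
\[
\rho\zeta_n=h(x_n),\qquad
h(x)=\frac{x}{1-e^{-x}}-\frac{\omega x}{e^{-x}-r}.
\]
This also holds for $n=1$. For $x>0$, we have $e^x-1-x<(e^x-1)^2/2$. So, on
$(0,\ln(1/r))$,
\[
h'(x)=\frac{e^x(e^x-1-x)}{(e^x-1)^2}-\frac{\omega e^x}{1-re^x}
-\frac{\omega xe^{-x}}{(e^{-x}-r)^2}
<e^x\Big(\frac12-\frac{\omega}{1-r}\Big)\le0 .
\]
If $\zeta_n\le\zeta_1$, then $x_n<x_1$. This gives
$\rho\zeta_n=h(x_n)>h(x_1)=\rho\zeta_1$, a contradiction. Hence
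$\gamma_n>\gamma_1$. Lastly, $(1-r)/(3-r)<1/3$.
\end{proof}

\section{Tightness and a Numerical Example}

\subsection{Tightness of the Doubling Bound}
\begin{proposition}\label{prop:tight}
\leavevmode
\begin{enumerate}
\item[(a)] For every $K\ge1$, there are a gap law and an $n$ such that
$L_n(2K-1)>L_1(K)$ at $\rho=1$.
\item[(b)] For every $K\ge2$, there are an instance of the exponential model
and an $n$ such that $L_n(2K-3)>L_1(K)$ at $\rho=1$.
\item[(c)] For every $\rho>1$, there are a gap law, an $n$ and a $K$ such that
$L_n(2K)>L_1(K)$.
\end{enumerate}
By continuity, (a) and (b) also hold at loads slightly below one.
\end{proposition}

\begin{proof}
As $n\to\infty$, the function \eqref{eq:w} converges to $1/(1-\rho z)$ uniformly
near $z=0$. So $W_n(j)\to\sum_{k<j}\rho^k$. By \eqref{eq:loss}, we obtain
$L_n(j)>L_1(K)$ for large $n$ whenever
\begin{equation}\label{eq:goal}
W_1(K)>\sum_{k<j}\rho^k .
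\end{equation}

Let $\rho=1$ and $J=\min\{k\ge0:T_k\ge K\}$. Then $W_1(K)=\E J$. Wald's identity
gives $\E T_J=\Lambda+(\E J+1)\E Y_0$. Also $\E T_J\ge K+\PP(T_0>K)$. For
$c^2<\infty$, it follows that
\[
W_1(K)\ge\frac{2\big(K+\PP(T_0>K)-1/m\big)}{1+c^2}-1 .
\]
For (a), take $G\equiv m$. Then $c^2=0$, and $\PP(T_0>K)\ge\PP(Y_0>K)$. The
last probability is positive and does not depend on $m$. So $W_1(K)>2K-1$ for
large $m$. For (b), let $(m,c^2)\to(1,0)$ within the exponential model. Then
$\PP(T_0>K)\ge\PP(A>K)$ stays bounded away from zero, so eventually
$W_1(K)>2K-3$.

For (c), take $G\equiv m$ again. Then $b(z)=(1-e^{-\rho(1-z)})/(1-z)$. As
$m\to\infty$, $W_1(K)$ converges to the sum of the first $K$ coefficients of
$\rho^{-1}\sum_{k\ge1}b(z)^k$. The inequality $\rho-1/\rho>2\ln\rho$ gives
$b(\rho^{-2})>1$. The series therefore diverges at some positive $z<\rho^{-2}$,
so these partial sums are not $O(\rho^{2K})$. Hence \eqref{eq:goal} holds with
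$j=2K$ for some $K$ and $m$.
\end{proof}

\subsection{Numerical Example}
Take $n=20$, $\lambda=0.001$ packet/s, $d=1$~s, $\beta=0.5$, $P_F=0.1$,
$\theta=0.2$ and $\xi=0.5$. These values occur in the experiments
of~\cite{sardar}. We choose $\mu_{\rm on}=\mu_{\rm off}=0.1$~s$^{-1}$.
Lemma~\ref{lem:channel} gives $m\approx6.14$, $c^2\approx2.63$ and
$\rho\approx0.123$. By Theorem~\ref{thm:third}, the representative sensor
overestimates the drop probability by a factor that grows exponentially in $K$.
With infinite buffers, however, Corollary~\ref{cor:delay} gives
$D_1\approx13.7$~s and $D_{20}\approx146.7$~s. The same reduction is thus
pessimistic about loss at large buffers and optimistic about delay.

\section{Conclusions and Future Works}
Although the representative sensor is not equivalent to the nodes it replaces,
it does give a guarantee on their packet loss. With renewal usable slots and
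load at most one, nodes with twice its buffer drop no larger a fraction of
their packets. No smaller buffer works throughout this class. For exponential
ON/OFF activity and load below one, an activity factor of at least one third
makes the enlargement unnecessary once the buffer is large enough.

We have not compared the interference probabilities or the power requirements
of the two systems. Two further questions remain open. The first is whether
buffers of size $\lceil(2-1/n)K\rceil$ suffice at every finite $K$, as
Theorem~\ref{thm:rate} suggests. The second is whether a doubling bound holds
when the usable slots do not form a renewal process.

\appendix[Proof of Lemma~\ref{lem:split}]

\subsection*{A. Poisson reference weights}
For $\zeta>1$, let $u=1-p+p\zeta$ and $v=p+(1-p)\zeta$. Then $1<u\le v<\zeta$,
because $p\le1/2$, and $\zeta-v=u-1$. Define
\begin{equation}\label{eq:t}
t=\frac{\ln(\zeta/v)}{\zeta-v}=\frac1{\zeta-v}\int_v^\zeta\frac{dx}x .
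\end{equation}
The integral form gives the following bounds, the last by Jensen's inequality:
\begin{equation}\label{eq:tb}
1/\zeta\le t\le1/v,\qquad tu\le1,\qquad t^2\le1/(v\zeta).
\end{equation}
Put
\[
\psi_y(x)=\PP(\Poi(x)>y)=\int_0^x\frac{e^{-s}s^y}{y!}\,ds,\qquad
q_y=\psi_y(t),\qquad \Delta_y=b_y-q_y .
\]
Then
\begin{equation}\label{eq:qroot}
\sum_yq_yx^y=\frac{e^{t(x-1)}-1}{x-1},\qquad\text{and hence}\qquad
v\sum_yq_yu^y=1 .
\end{equation}
Comparing the Poisson sums term by term gives
\begin{equation}\label{eq:ratio}
q_y\le\frac{t}{y+1}\,q_{y-1}\qquad(y\ge1).
\end{equation}
For every $x\ge0$, on either side of $t$,
\[
\psi_{y+1}(x)-q_{y+1}-\frac t{y+1}\big(\psi_y(x)-q_y\big)
=\int_t^x(s-t)\frac{e^{-s}s^y}{(y+1)!}\,ds\ge0 .
\]
Set $x=\Lambda G$ and take expectations. Since $b_y=\E\psi_y(\Lambda G)$, we
obtain
\begin{equation}\label{eq:cross}
\Delta_{y+1}\ge\frac t{y+1}\,\Delta_y\qquad(y\ge0).
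\end{equation}

\subsection*{B. Choice of $\zeta$ and of the weights}
Consider the continuous function
$\Psi(\zeta)=\Delta_0+u\Delta_1+u^2\Delta_2$. The function
$\phi=\psi_0+\psi_1+\psi_2$ is strictly increasing and concave, because
$\phi'(x)=\PP(\Poi(x)\le2)$. As $\zeta\downarrow1$, both $t$ and $u$ tend to
one, and
\[
\Psi(\zeta)\to\E\phi(\Lambda G)-\phi(1)\le\phi(\rho)-\phi(1)<0 .
\]
As $\zeta\to\infty$, we have $t\to0$. Since every $b_y$ is positive, $\Psi$ is
eventually positive. Fix $\zeta>1$ with $\Psi(\zeta)=0$.

If $\Delta_0>0$, then \eqref{eq:cross} makes all three terms of $\Psi$ positive.
If $\Delta_2<0$, it makes all three negative. Hence $\Delta_0\le0\le\Delta_2$,
and \eqref{eq:cross} gives $\Delta_y\ge0$ for all $y\ge2$. Define
\[
a_y=b_y\quad(y\le2),\qquad a_y=q_y\quad(y\ge3).
\]
Then $0\le a_y\le b_y$. Equation \eqref{eq:root} follows from
\eqref{eq:qroot} and $\Psi(\zeta)=0$. It remains to prove \eqref{eq:Phi}.

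\subsection*{C. A bound on $q_0$}
We claim that
\begin{equation}\label{eq:q0}
e^t\le1+\frac{\zeta+u}{\zeta^2},\qquad\text{or equivalently}\qquad
q_0\le\frac{\zeta+u}{\zeta^2+\zeta+u}.
\end{equation}
Put $x=1/\zeta$ and $\varepsilon=p(1-x)$. Then $0<\varepsilon<1/2$ and
$x\le1-2\varepsilon$. Also $v/\zeta=1-\varepsilon$, $u/\zeta=x+\varepsilon$ and
$t=-x\ln(1-\varepsilon)/\varepsilon$.

The function $-\ln(1-\varepsilon)/\varepsilon$ is convex. It tends to $1$ at
zero, and equals $2\ln2<7/5$ at $1/2$. Hence $t\le x(1+4\varepsilon/5)$. By
\eqref{eq:tb}, $t\le1$ and $t^2\le x^2/(1-\varepsilon)$. Since $e-2<3/4$,
\[
e^t\le1+t+\tfrac34t^2
\le1+x+x\Big(\frac{4\varepsilon}5+\frac{3x}{4(1-\varepsilon)}\Big).
\]
It suffices to show that the bracket is at most $x+\varepsilon$. This is
equivalent to $5x(\varepsilon-1/4)\le\varepsilon(1-\varepsilon)$, which is clear
for $\varepsilon\le1/4$. For larger $\varepsilon$, use $x\le1-2\varepsilon$ and
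\[
\varepsilon(1-\varepsilon)-5(1-2\varepsilon)(\varepsilon-\tfrac14)
=9\varepsilon^2-\tfrac{13}2\varepsilon+\tfrac54>0 .
\]
The quadratic is positive because its discriminant is $-11/4$. This proves
\eqref{eq:q0}.

\subsection*{D. The case $K=1$}
Let $f$ be either of the sequences $a$ and $q$. In both cases,
\[
v\sum_yf_yu^y=1,\qquad f_0\le q_0,\qquad f_1\ge f_2\ge q_2,\qquad
f_y=q_y\quad(y\ge3).
\]
By \eqref{eq:ratio} and $tu\le1$, we have $q_yu^{y-2}\le q_24^{-(y-2)}$ for
$y\ge3$. Also $u^y-u^2\le(y-2)(u-1)u^{y-1}$. Therefore
\[
\sum_{y\ge3}f_y(u^y-u^2)\le q_2u(u-1)\sum_{l\ge1}l4^{-l}
=\tfrac49q_2u(u-1)\le f_1(u^2-u).
\]
Rearranging gives $u^2\sum_{y\ge1}f_y\ge\sum_{y\ge1}f_yu^y=1/v-f_0$. Using
$\zeta-u=v-1$ and \eqref{eq:q0}, we conclude that
\[
\Phi_1(f)-1\ge f_0+\frac{\zeta^2}{u^2}(1-vf_0)-1
=\frac{v-1}{u^2}\Big(\zeta+u-f_0(\zeta^2+\zeta+u)\Big)\ge0 .
\]

\subsection*{E. The case $K\ge2$}
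We first treat $q$. Put $R_K=\sum_{y\ge K}q_y$. For $K\ge1$,
\[
\Phi_{K+1}(q)-\Phi_K(q)
=\zeta^{2K}q_K\Big(v(\zeta^2-1)\frac{R_{K+1}}{q_K}-(v-1)\Big).
\]
The Poisson probabilities are log-concave, and so are their tail sums $q_y$.
Hence $R_{K+1}/q_K=\sum_{l\ge1}q_{K+l}/q_K$ is nonincreasing in $K$. The
increments of $\Phi_K(q)$ can thus change sign only from positive to negative.
It follows that
\[
\Phi_K(q)\ge\min\Big\{\Phi_1(q),\ \lim_{j\to\infty}\Phi_j(q)\Big\}.
\]
Part D gives $\Phi_1(q)\ge1$. By \eqref{eq:qroot}, the limit equals
$(e^{t(\zeta^2-1)}-1)/(\zeta^2-1)$. This is at least one, because
$t(\zeta^2-1)\ge\zeta-1/\zeta\ge2\ln\zeta$. So $\Phi_K(q)\ge1$ for all $K$.

Finally, let $K\ge2$. Put $\chi=v\zeta^4$ if $K=2$, and $\chi=\zeta^4$
otherwise. Eliminating $\Delta_1$ by means of $\Psi(\zeta)=0$ gives
\[
\Phi_K(a)-\Phi_K(q)=\Delta_0+\zeta^2\Delta_1+\chi\Delta_2
=\Delta_0\Big(1-\frac{\zeta^2}u\Big)+\Delta_2(\chi-u\zeta^2).
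\]
Both terms are nonnegative, since $\Delta_0\le0\le\Delta_2$ and $u<\zeta$. Hence
$\Phi_K(a)\ge1$, and the lemma is proved. \hfill$\square$

\end{document}
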